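# Coupled Features Approximate the HSIC Kernel Product at the Optimal Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical Hilbert-Schmidt independence criterion (HSIC) is the normalized trace of a product of two centered $n\times n$ kernel matrices. Pérez-Suay and Camps-Valls replaced each factor by the Gram matrix of $D$ random Fourier features, and bounded the expected spectral error of the product by $n^2(\sqrt{3\log n/D}+2\log n/D)$. Nyström methods reach $n^2/D$, up to a logarithm. We reduce the error to $\mathcal O(n^2/D^2)$ for every sample and all kernels bounded by one. The $D$ features of each variable are computed from the samples of both variables, using at most $2nD^2$ kernel evaluations and $\mathcal O(nD^2\log^2D)$ arithmetic operations. In the worst case, the numbers of features and of kernel evaluations are optimal up to constants. The coupling is necessary: data-independent features cannot beat the order $n^2/\sqrt D$, and features fitted to each variable separately cannot beat $n^2/D$. We also sharpen the bound for the unmodified Fourier features to $n^2\sqrt{h(1-h)(D+1)}/D$, where $h$ is the HSIC of the sample. Over all normalized shift-invariant kernels and all sample sizes, this is the worst case at each $h$, within a factor $\sqrt{1+1/D}$.

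## 1 Introduction

Feature selection, causal discovery and many other tasks in data analysis need a measure of nonlinear dependence. The Hilbert-Schmidt independence criterion (Gretton et al., 2005) is a common choice. It is computed from the product $K_xK_y$ of two centered kernel matrices. The trace of this product gives HSIC, and its largest eigenvalue gives the constrained covariance (COCO). On large samples the factors are too expensive to form, so they are replaced by Gram matrices $\hat K_x,\hat K_y$ of $D\ll n$ explicit features.

Pérez-Suay and Camps-Valls (2016) used the random Fourier features of Rahimi and Recht (2007), and called the result the randomized HSIC (RHSIC). Adapting an argument of Lopez-Paz et al. (2014), they obtained

$$\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\le\sqrt{\frac{3n^4\log n}{D}}+\frac{2n^2\log n}{D}.\tag{1}$$

The logarithm can be removed with known tools, such as entrywise variances (Sutherland and Schneider, 2015) or intrinsic-dimension inequalities (Tropp, 2015). The order $n^2/\sqrt D$ remains.

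Data-dependent features do better. The Nyström method (Williams and Seeger, 2001) has been applied to HSIC (Zhang et al., 2018; Kalinke and Szabó, 2023) and to kernel canonical correlation analysis (Wang, 2016). For the latter problem, Wang and Shahrampour (2019) select random features with scores that involve both variables. The best earlier worst-case bounds that we know for the error in (1) come from approximating each factor. The theorem of Musco and Musco (2017) gives $\mathcal O(n^2\log D/D)$ in $\mathcal O(nD^2)$ operations, and exact truncated eigendecompositions give $2n^2/(D+1)$.

The product itself is more compressible than this, since its $D$th singular value is $\mathcal O(n^2/D^2)$. However, truncating it, or sketching it by approximate matrix multiplication (Cohen et al., 2016; Mroueh et al., 2017), does not return approximations of the two kernel matrices. The Nyström bounds above reach the error $n^2/D^2$ with about $D^2$ features and $nD^4$ operations.

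This leaves two questions: how small the error in (1) can be made with $D$ features at about the cost of RHSIC, and how large it really is for RHSIC. Our contributions are the following.

- We construct $D$ *coupled* features per variable with expected error $\mathcal O(n^2\min\{D^{-2},\sqrt h/D\})$, where $h$ is the empirical HSIC. The kernels need only be bounded by one. The cost is that of RHSIC up to a factor $\log^2D$, counting a kernel evaluation as one operation. This is our main result (Theorem 2).

- For RHSIC itself, we replace the right side of (1) by $n^2\sqrt{h(1-h)(D+1)}/D$. No bound of the form $n^2F(h,D)$ valid for all normalized shift-invariant kernels can be smaller by more than a factor $\sqrt{1+1/D}$ (Theorem 1).

- We prove worst-case lower bounds of order $n^2/\sqrt D$, $n^2/D$ and $n^2/D^2$ for data-independent, separately fitted and arbitrary features (Theorem 3). We also show that our number of kernel evaluations has optimal order among algorithms that see only kernel values (Theorem 4).

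Section 2 sets the notation and treats Fourier and Nyström features. Section 3 builds the coupled features, Section 4 discusses optimality, and Section 5 concludes. The formal statements and proofs are in Appendices A and B.

## 2 Low-rank HSIC estimation

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite (p.s.d.) order. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros, and logarithms are natural. The sample $(x_i,y_i)_{i\le n}$ is fixed, and expectations refer to the randomness of the method.

### 2.1 The kernel product

Let $G_x,G_y$ be the Gram matrices of two real p.s.d. kernels whose diagonal values are at most one. With $H=I-\frac1n\mathbb 1\mathbb 1^\top$, put

$$K_x=HG_xH,\quad K_y=HG_yH,\quad A=K_x/n,\quad B=K_y/n,\quad h=\operatorname{Tr}(AB).$$

Both $A$ and $B$ are p.s.d. with trace at most one, so $\lambda_k(A),\lambda_k(B)\le1/k$. The number $h\in[0,1]$ is the empirical HSIC. An approximation with $D$ features is a pair of p.s.d. matrices $\hat K_x=n\hat A$ and $\hat K_y=n\hat B$ of rank at most $D$, given in factored form. With $E_x=A-\hat A$ and $E_y=B-\hat B$, its error is governed by

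$$AB-\hat A\hat B=E_xB+\hat AE_y.\tag{2}$$

### 2.2 Fourier features

Suppose that the kernels are continuous, shift-invariant and normalized to equal one on the diagonal. RHSIC draws independent frequencies $w_1,\dots,w_{D_x}$ from the spectral measure of the first kernel and sets

$$\hat K_x=\frac1{D_x}\sum_{a=1}^{D_x}Hz_az_a^*H,\qquad z_a=\big(e^{\mathrm iw_a^\top x_i}\big)_{i\le n},\tag{3}$$

where $*$ is the conjugate transpose. The matrix $\hat K_y$ is built independently from $D_y$ frequencies. For $D=\min(D_x,D_y)$, Theorem 1 gives

$$\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\le n^2\sqrt{h(1-h)}\,\frac{\sqrt{D+1}}{D}.\tag{4}$$

This is smaller than (1) for all $n\ge2$ and all $D$. The gain is largest near independence. When $h$ is of order $1/n$, the bound is of order $n^{3/2}/\sqrt D$.

### 2.3 Nyström features

From now on shift invariance is not needed. We describe the objects for $x$; those for $y$ are built in the same way with independent randomness.

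Write $G_x=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{n\times n}$, and let $\phi_i^\top$ be the rows of $\Phi$. This factor is never computed. Put $S=H\Phi/\sqrt n$ and $C=\Phi^\top\Phi/n$, so that

$$A=SS^\top,\qquad S^\top S\preceq C,\qquad\operatorname{Tr}C\le1.$$

Draw landmarks $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and let $v_t=\phi_{i_t}$. Then $\|v_t\|\le1$ and $\mathbb Ev_tv_t^\top=C$. The matrices

$$W_m=S[v_1\cdots v_m]=\tfrac1{\sqrt n}HG_x[e_{i_1}\cdots e_{i_m}],\qquad\Omega_m=I+\big((G_x)_{i_si_t}\big)_{s,t\le m}$$

involve only $m$ columns of $G_x$. The regularized Nyström approximation is $N_m=W_m\Omega_m^{-1}W_m^\top$. By the Woodbury identity, its residual is

$$R_m=A-N_m=SQ_mS^\top,\qquad Q_m=\Big(I+\sum_{t\le m}v_tv_t^\top\Big)^{-1}.\tag{5}$$

Lemma 1 shows that $\mathbb ER_m^2\preceq8I/m^2$. Take $\hat A=N_D$, and likewise $\hat B$. By independence, each term in (2) has expected squared Frobenius norm at most $8/D^2$. Hence

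$$\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\le6n^2/D.\tag{6}$$

## 3 The coupled features

### 3.1 Coupling the two approximations

The residual $E_x$ enters (2) only through $E_xB$. If $E_x$ has norm $\mathcal O(1/r)$ and vanishes on the $r$ leading eigenvectors of $B$, then $\|E_xB\|=\mathcal O(1/r^2)$.

A residual can be made to vanish on given vectors by Nyström compression with a test matrix (see Gittens and Mahoney, 2016). For a p.s.d. matrix $\Delta$ and a matrix $V$ with $k$ columns, let

$$\Delta\langle V\rangle=\Delta V(V^\top\Delta V)^+V^\top\Delta,$$

where $+$ is the pseudoinverse, and set $\Delta\langle V\rangle=0$ if $k=0$. This matrix equals $\Delta^{1/2}P\Delta^{1/2}$, where $P$ projects onto the range of $\Delta^{1/2}V$. Therefore

$$0\preceq\Delta\langle V\rangle\preceq\Delta,\qquad(\Delta-\Delta\langle V\rangle)V=0,\qquad\operatorname{rank}\Delta\langle V\rangle\le k.\tag{7}$$

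Compressing the exact residual would require all $n^2$ kernel values. But the $k$th eigenvector of $B$ has weight at most $1/k$, so the later eigenvectors need less accuracy. We therefore split $A$ into p.s.d. layers of decreasing size and increasing cost, and compress each layer against half as many eigenvectors as the previous one. This kind of allocation is familiar from sparse grids and multilevel Monte Carlo (Giles, 2008).

### 3.2 A chain of approximations

For $3\le D\le n$, set

$$r=\lfloor D/3\rfloor,\quad\ell=\lceil4+4\log D\rceil,\quad m_j=\min\{2^j\ell r,\,D^2\},\quad k_j=\lfloor r/2^j\rfloor.$$

Since $9\le\ell\le3D$, we have $m_0=\ell r\ge9$. Let $J$ be the first index $j\ge0$ with $m_j\ge\min\{n,D^2\}$. Then $J=\mathcal O(\log D)$, and $m_j=2^j\ell r<n$ for $j<J$.

The matrices $N_{m_j}$ would give suitable layers, but inverting the largest $\Omega_{m_j}$ is too expensive. We use randomized projections instead (Strohmer and Vershynin, 2009; Leventhal and Lewis, 2010), arranged so that the layers stay p.s.d.

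Let $\tilde v_t=(v_t,e_t)\in\mathbb R^{n+D^2}$, $\tilde S=[S\ \ 0]$ and $U_m=[\tilde v_1\cdots\tilde v_m]$. Let $P_m$ be the orthogonal projection onto the range of $U_m$. Then

$$U_m^\top U_m=\Omega_m,\qquad\tilde SU_m=W_m,\qquad\tilde SP_m\tilde S^\top=N_m.\tag{8}$$

Put $L_t=I-\tilde v_t\tilde v_t^\top/\|\tilde v_t\|^2$ and $\Pi_0=I-P_{m_0}$. For $j\ge1$, obtain $\Pi_j$ by multiplying $\Pi_{j-1}$ on the left by $2\ell m_j$ factors $L_t$, each with a fresh uniform index $t\in\{1,\dots,m_j\}$. For $0\le j\le J$, define

$$A_j=\begin{cases}\tilde S(I-\Pi_j^\top\Pi_j)\tilde S^\top&\text{if }m_j<n,\\ A&\text{if }m_j\ge n.\end{cases}\tag{9}$$

The second case can occur only for $j=J$. The matrices $\Pi_j$ are never formed: by (8), one can apply $A_j$ to a vector using kernel values alone. The chain $B_0,\dots,B_J$ is defined in the same way, independently.

### 3.3 The coupled estimate

Let $\bar A$ and $\bar B$ be the eigendecompositions of $A_0$ and $B_0$ truncated to rank $r$. The layers of $A$ are

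$$\Delta_0=A_0-\bar A,\qquad\Delta_j=A_j-A_{j-1}\quad(1\le j\le J).$$

Let $V_j$ contain $k_j$ leading orthonormal eigenvectors of $\bar B$, omitting any with eigenvalue zero. The coupled approximation is

$$\hat A=\bar A+\sum_{j=0}^J\Delta_j\langle V_j\rangle.\tag{10}$$

The matrix $\hat B$ is defined symmetrically, from the layers of $B$ and the eigenvectors of $\bar A$. The features of $\hat A$ are the scaled eigenvectors of $\bar A$ and the columns of $\Delta_jV_j\big((V_j^\top\Delta_jV_j)^+\big)^{1/2}$. There are at most $r+\sum_jk_j\le D$ of them. Theorem 2 gives

$$\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\le18\,n^2\min\Big\{\frac1{\lfloor D/3\rfloor^2},\ \frac{\sqrt h}{\lfloor D/3\rfloor}\Big\}.\tag{11}$$

The same bound holds for the largest error over all eigenvalues of $K_xK_y$.

## 4 Optimality results

The table compares (4), (6) and (11) with the lower bounds of Theorem 3. The entries are worst-case expected errors divided by $n^2$. The first upper bound needs shift-invariant kernels. The lower bounds hold for one fixed shift-invariant kernel on the real line, for every $n$ divisible by a stated integer of order $D$.

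| The feature map of $x$ may depend on | Lower bound | Upper bound |
|---|---|---|
| no data | $\dfrac1{32\sqrt D}$ | $\dfrac{\sqrt{D+1}}{2D}$ |
| the sample of $x$ | $\dfrac1{8(D+1)}$ | $\dfrac6D$ |
| both samples | $\dfrac1{(D+2)^2}$ | $\dfrac{18}{\lfloor D/3\rfloor^2}$ |

The second row covers uniform and leverage-score Nyström sampling, incomplete Cholesky factorization and exact kernel PCA, whenever they are applied to each variable separately. Thus no sharper analysis of these methods can yield (11).

Theorem 4 concerns algorithms that see only kernel values, with no restriction on their output. With $2nD^2$ evaluations and even $n\ge400D^2$, their worst-case error is still of order at least $n^2/D^2$. The theorem also gives the lower bound $n^2\sqrt h/(640D)$ at each of the values $h=(10Dq/n)^2$, for integers $1\le q\le n/(400D^2)$. So both terms in (11) are needed for this budget.

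## 5 Conclusions

For bounded kernels, fitting the features of each variable to the leading eigenvectors of the other lowers the error in the HSIC kernel product to $\mathcal O(n^2/D^2)$. This is the best worst-case order for $D$ features, and it is attained at nearly the cost of RHSIC. For RHSIC itself, the worst case at a given value of HSIC is now known within a factor $\sqrt{1+1/D}$.

Our optimality claims concern the matrix error in (1), and we make none for the estimation of the scalar HSIC. The coupled features depend on how the samples are paired, so a permutation test must repeat the coupling for each permutation. We have not studied finite-precision behavior, and we do not know whether the factor $\log^2D$ in the running time is necessary.

## A Convergence bounds

We first recall the matrix inequality that we need, which follows from Lieb's concavity theorem. We then treat the Fourier features, the Nyström residuals and the coupled features, in that order.

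**Theorem** (Tropp, 2015, Lemma 3.5.1)**.** *For finitely many independent bounded random Hermitian matrices $X_s$ of the same size,*

$$\mathbb E\operatorname{Tr}\exp\Big(\sum_sX_s\Big)\le\operatorname{Tr}\exp\Big(\sum_s\log\mathbb Ee^{X_s}\Big).$$

### A.1 Bounds for the Fourier features

**Theorem 1.** *Let the kernels be real, continuous, shift-invariant and equal to one on the diagonal. Let $\hat K_x,\hat K_y$ be the independent approximations (3), and let $D=\min(D_x,D_y)$. Then, for every sample,*

$$\big(\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\big)^2\le\mathbb E\|\hat K_x\hat K_y-K_xK_y\|_F^2\le n^4h(1-h)\Big(\frac1D+\frac1{D^2}\Big).$$

*Conversely, fix $h\in(0,1)$ and $D_x=D_y=D$. For all large even $n$ there are such kernels, on $\mathbb R^{n+1}$ and $\mathbb R$, and samples with HSIC equal to $h$, for which*

$$n^{-2}\,\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\longrightarrow\sqrt{h(1-h)/D}\qquad(n\to\infty).$$

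*Proof.* The matrix $\hat A$ is the average of $D_x$ independent copies of $T=Hzz^*H/n$. This matrix is p.s.d. with mean $A$ and trace at most one, so $T^2\preceq T$. Hence

$$\mathbb E\hat A^2=A^2+\frac{\mathbb ET^2-A^2}{D_x}\preceq A^2+\frac{A-A^2}D,$$

and similarly for $\hat B$. By independence, $\mathbb E\hat A\hat B=AB$ and

$$\mathbb E\|\hat A\hat B-AB\|_F^2=\operatorname{Tr}(\mathbb E\hat A^2\,\mathbb E\hat B^2)-\operatorname{Tr}(A^2B^2)\le\frac{\tau_1}D+\frac{\tau_2}{D^2},$$

where

$$\tau_1=\operatorname{Tr}\big[(A-A^2)B^2+A^2(B-B^2)\big],\qquad\tau_2=\operatorname{Tr}\big[(A-A^2)(B-B^2)\big].$$

We show that both are at most $h(1-h)$.

Suppose first that $A$ and $B$ are diagonal, with entries $a_i$ and $b_i$. For each $i$, the trace constraints give $h\le a_ib_i+(1-a_i)(1-b_i)$, that is, $a_i+b_i-2a_ib_i\le1-h$. Thus

$$\tau_1=\sum_ia_ib_i(a_i+b_i-2a_ib_i)\le h(1-h).$$

Put $c_i=\sqrt{a_ib_i}$. Cauchy–Schwarz gives $\sum c_i\le1$, and then $h^2=(\sum c_i^2)^2\le\sum c_i^3$. Also $(1-a_i)(1-b_i)\le1-\max(a_i,b_i)\le1-c_i$. Hence $\tau_2\le\sum c_i^2(1-c_i)\le h-h^2$.

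In general, let $a_i,b_k$ be the eigenvalues. Then $\operatorname{Tr}[f(A)g(B)]=\sum_{i,k}p_{ik}f(a_i)g(b_k)$, where the squared inner products $p_{ik}$ of the eigenvectors form a doubly stochastic matrix. By Birkhoff's theorem, this matrix is an average of permutation matrices. So $(h,\tau_1,\tau_2)$ is an average of triples arising from diagonal pairs, and the concavity of $t(1-t)$ proves the upper bound.

For the converse, take $u\in\{\pm1\}^n$ with zero sum, and $y_i\in\{0,\pi\}$ with $\cos y_i=u_i$. For $n\ge1/h$, choose $\theta\in[0,\pi/2]$ so that $c=\cos\theta$ and $s=\sin\theta$ satisfy $c^2+s^2/n=h$. Let $x_i=(y_i,\theta e_i)\in\mathbb R^{n+1}$. On both spaces use the kernel $\prod_k\cos(t_k-t'_k)$, whose frequencies have independent uniform $\pm1$ coordinates.

Put $\bar u=u/\sqrt n$. Then $\hat B=B=\bar u\bar u^\top$ and $G_x=c^2uu^\top+s^2I$. Thus $A\bar u=h\bar u$, the HSIC is $h$, and the normalized error is $\|\hat A\bar u-h\bar u\|$.

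The features satisfy $z_a/\sqrt n=c\bar u+\mathrm isg_a$, where the $g_a$ are independent and uniform on $\{\pm n^{-1/2}\}^n$. As $n\to\infty$, these unit vectors become orthogonal to each other, to $\bar u$ and to $\mathbb 1/\sqrt n$, in probability. Also $c^2\to h$. Therefore

$$\hat A\bar u-h\bar u=\frac{\mathrm ics}D\sum_{a=1}^Dg_a+o_{\mathbb P}(1).$$

The norm of this vector is bounded and tends to $\sqrt{h(1-h)/D}$ in probability, so its expectation has the same limit. □

### A.2 Bounds for the Nyström residuals

The next proof combines three known devices. The exchangeability step is a leave-one-out argument as in Mourtada and Rosasco (2022). The recursion for the mean residual follows the analysis of randomly pivoted Cholesky (Chen et al., 2022; Epperly and Moreno, 2023). The use of $e^s-s-1$ to avoid the ambient dimension is due to Hsu et al. (2012).

**Lemma 1.** *For $m\ge1$, the residual (5) satisfies*

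$$\mathbb ER_m^2\preceq\frac4mA\qquad\text{and}\qquad\mathbb ER_m^2\preceq\frac8{m^2}I.$$

*For $m\ge5$, it also satisfies $\mathbb E\|R_m\|\le(3+2\log m)/m$.*

*Proof.* Let $v=v_{m+1}$ and $\kappa=v^\top Q_mv\in[0,1]$. The Sherman–Morrison formula gives

$$Q_mv=(1+\kappa)Q_{m+1}v,\qquad Q_{m+1}\preceq Q_m-\tfrac12Q_mvv^\top Q_m.\tag{12}$$

Since $v$ is independent of $Q_m$ and $S^\top S\preceq C$,

$$\mathbb ER_m^2\preceq S\,\mathbb E[Q_mvv^\top Q_m]\,S^\top.\tag{13}$$

The first part of (12) and the exchangeability of $v_1,\dots,v_{m+1}$ give

$$\mathbb E[Q_mvv^\top Q_m]\preceq4\,\mathbb E[Q_{m+1}vv^\top Q_{m+1}]=\frac4{m+1}\mathbb E[Q_{m+1}-Q_{m+1}^2].$$

Hence $\mathbb ER_m^2\preceq\frac4{m+1}\mathbb ER_{m+1}$. The first claim follows from $R_{m+1}\preceq A$.

The second part of (12), together with (13), gives $\mathbb ER_{m+1}\preceq\mathbb ER_m-\frac12\mathbb ER_m^2$ for all $m\ge0$. For a unit vector $f$, put $\rho_m=\mathbb Ef^\top R_mf$. Jensen's inequality yields $\rho_{m+1}\le\rho_m-\rho_m^2/2$. Since $\rho_0\le1$ and $\rho-\rho^2/2$ increases on $[0,1]$, induction gives $\rho_m\le2/(m+2)$. Thus $\mathbb ER_m^2\preceq8I/((m+1)(m+3))$, which proves the second claim.

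For the last claim, fix $\theta>0$ and put

$$t=\frac{m(1-e^{-\theta})}\theta,\qquad Y=tC-\sum_{s\le m}v_sv_s^\top.$$

Convexity gives $e^{-\theta v_sv_s^\top}\preceq I-(1-e^{-\theta})v_sv_s^\top$. The logarithm is operator monotone, so $\log\mathbb Ee^{-\theta v_sv_s^\top}\preceq-(1-e^{-\theta})C$. Apply the recalled theorem with $\theta tC$ as a deterministic summand. By monotonicity of the trace exponential, $\mathbb E\operatorname{Tr}e^{\theta Y}\le\operatorname{Tr}I$.

The function $\psi(s)=e^s-s-1$ is nonnegative, and it increases for $s\ge0$. Therefore

$$\psi(\theta)\,\mathbb P(\lambda_1(Y)\ge1)\le\mathbb E\operatorname{Tr}\psi(\theta Y)\le-\theta\,\mathbb E\operatorname{Tr}Y\le\theta m.$$

If $\lambda_1(Y)<1$, then $tS^\top S\preceq Q_m^{-1}$, and so $\|R_m\|\le1/t\le(1+\theta)/m$. For $\theta\ge3$ we have $\psi(\theta)\ge\theta e^{\theta/2}$, and thus

$$\mathbb P(m\|R_m\|>1+\theta)\le\min\{1,me^{-\theta/2}\}.$$

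This also holds for $\theta<3$, because $m\ge5>e^{3/2}$. Integrating over $\theta$ gives $\mathbb E\,m\|R_m\|\le3+2\log m$. □

### A.3 Bounds for the coupled features

Define

$$\omega(s)=\min\{s,\sqrt{sh}\},\qquad\varepsilon=\omega(r^{-2})=\min\{r^{-2},\sqrt h/r\}.$$

The function $\omega$ is concave and nondecreasing, and $\omega(4r^{-2})\le4\varepsilon$. For p.s.d. matrices $X,Y$ we have $\|XY\|_F^2=\operatorname{Tr}(X^2Y^2)\le\|X\|\|Y\|\operatorname{Tr}(XY)$. Hence

$$\|XY\|\le\min\Big\{\|X\|\|Y\|,\ \sqrt{\|X\|\|Y\|\operatorname{Tr}(XY)}\Big\}.\tag{14}$$

In particular, $\|XY\|\le\omega(\|X\|\|Y\|)$ whenever $0\preceq X\preceq A$ and $0\preceq Y\preceq B$.

**Lemma 2.** *The chain (9) has the following properties.*

1. *It always satisfies $0\preceq A_0\preceq\cdots\preceq A_J\preceq A$.*
2. *For $0\le j\le J$, $\ \mathbb E\|A-A_j\|\le\ell/m_j$.*
3. *For each fixed $B'$ with $0\preceq B'\preceq B$, $\ \mathbb E\|(A-A_J)B'\|\le\varepsilon$.*

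*Proof.* Every factor of $\Pi_j$ is a contraction. Thus $0\preceq\Pi_j^\top\Pi_j\preceq\Pi_{j-1}^\top\Pi_{j-1}\preceq I$, which proves the first property.

The other two are trivial at a level with $m_j\ge n$. So let $m=m_j<n$ and $P=P_m$. Each factor of $\Pi_j$ commutes with $P$ and acts as the identity on the kernel of $P$. Hence $\Pi_j^\top\Pi_j=I-P+P\Pi_j^\top\Pi_jP$, and (8) gives

$$A-A_j=R_m+\Xi,\qquad0\preceq\Xi\preceq\xi A,\qquad\xi=\|\Pi_jP\|_F^2.$$

If $j=0$, then $\xi=0$. Otherwise, condition on the landmarks. Since $\Omega_m\succeq I$, we have $U_mU_m^\top\succeq P$. Also $\|\tilde v_t\|^2\le2$. So for $w$ in the range of $P$ and $t$ uniform in $\{1,\dots,m\}$,

$$\mathbb E_t\|L_tw\|^2\le\|w\|^2-\frac{\|U_m^\top w\|^2}{2m}\le\Big(1-\frac1{2m}\Big)\|w\|^2.$$

Apply this $2\ell m$ times to the columns of $\Pi_{j-1}P$. These lie in the range of $P$, and their squared norms sum to at most $m$. We obtain $\mathbb E\xi\le me^{-\ell}\le e^{-4}D^{-2}$. As $9\le m\le D^2$, Lemma 1 gives

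$$\mathbb E\|A-A_j\|\le\frac{\ell-1}m+\frac{e^{-4}}{D^2}\le\frac\ell m.$$

For the third property, note that $m_J<n$ forces $m=m_J=D^2$. We have $\operatorname{Tr}(B'^2)\le1$ and $\operatorname{Tr}(AB'^2)\le h$, so Lemma 1 gives $\mathbb E\|R_mB'\|_F^2\le\min\{8/D^4,\,4h/D^2\}$. By (14), $\|\Xi B'\|\le\xi\sqrt h$. Therefore

$$\mathbb E\|(A-A_J)B'\|\le\min\Big\{\frac{\sqrt8}{D^2},\frac{2\sqrt h}D\Big\}+\frac{e^{-4}\sqrt h}{D^2}\le3\min\Big\{\frac1{D^2},\frac{\sqrt h}D\Big\}\le\varepsilon,$$

where the last step uses $D\ge3r$. □

Operations are counted in exact arithmetic. As usual, a symmetric $k\times k$ eigendecomposition is charged $\mathcal O(k^3)$.

**Theorem 2** (Main theorem)**.** *Let $G_x,G_y$ be real p.s.d. $n\times n$ matrices with diagonal entries at most one. Let $3\le D\le n$ and $r=\lfloor D/3\rfloor$. The coupled approximations $\hat K_x=n\hat A$ and $\hat K_y=n\hat B$ of (10) have rank at most $D$, satisfy $0\preceq\hat K_x\preceq K_x$ and $0\preceq\hat K_y\preceq K_y$, and obey*

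$$\mathbb E\|\hat K_x\hat K_y-K_xK_y\|\le18\,n^2\min\Big\{\frac1{r^2},\frac{\sqrt h}r\Big\}.$$

*The same bound holds for $\mathbb E\max_i|\lambda_i(\hat K_x\hat K_y)-\lambda_i(K_xK_y)|$. Each factor has expected spectral error at most $2n/r$, and $\mathbb E|h-\operatorname{Tr}(\hat A\hat B)|\le4/r$. The features are computed from at most $2n\min\{n,D^2\}$ kernel evaluations in $\mathcal O(nD^2\log^2D)$ operations.*

*Proof.* **The factors.** By Lemma 2, the layers $\Delta_j$ are p.s.d., and their sum is $A_J-\bar A$. So (7) gives $\bar A\preceq\hat A\preceq A$ and $\operatorname{rank}\hat A\le r+\sum_jk_j\le3r\le D$. The same holds for $\hat B$.

Let $\alpha=\|A-\bar A\|$ and $\beta=\|B-\bar B\|$. These are independent. Since $\|\Delta_0\|=\lambda_{r+1}(A_0)\le1/r$ and $m_0=\ell r$, Lemma 2 gives

$$\mathbb E\alpha\le2/r,\qquad\mathbb E\beta\le2/r,\qquad\mathbb E\,\omega(\alpha\beta)\le\omega(4r^{-2})\le4\varepsilon.\tag{15}$$

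Both $E_x$ and $\hat A-\bar A$ lie between $0$ and $A-\bar A$, so their norms are at most $\alpha$. Likewise $\|E_y\|\le\beta$. This proves the claim on the factors. Taking traces in (2) gives $0\le h-\operatorname{Tr}(\hat A\hat B)\le\alpha+\beta$, which proves the claim on HSIC.

**The layers.** Write

$$E_x=(A-A_J)+\sum_{j=0}^JF_j,\qquad F_j=\Delta_j-\Delta_j\langle V_j\rangle.$$

By (7), $0\preceq F_j\preceq\Delta_j$ and $F_j\bar B=F_j\bar B_j$, where $\bar B_j=(I-V_jV_j^\top)\bar B$. The matrix $\bar B_j$ lies between $0$ and $B$, and its norm is $\lambda_{k_j+1}(\bar B)$. Put

$$\Gamma=\sum_{j=0}^J\|\Delta_j\|\,\lambda_{k_j+1}(\bar B).$$

We have $\sum_j\operatorname{Tr}(F_j\bar B_j)\le\sum_j\operatorname{Tr}(\Delta_jB)\le h$. So (14) and Cauchy–Schwarz give

$$\sum_j\|F_j\bar B\|\le\min\{\Gamma,\sqrt{\Gamma h}\}=\omega(\Gamma).$$

For $1\le j\le J$ we have $\Delta_j\preceq A-A_{j-1}$ and $m_{j-1}=2^{j-1}\ell r$. Lemma 2 then gives $\mathbb E\|\Delta_j\|\le2/(2^jr)$, and this bound also holds for $j=0$.

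Let $s_j=r/2^j$ and $g(s)=\lambda_{\lfloor s\rfloor+1}(\bar B)$. The function $g$ is nonincreasing, and $\int_0^\infty g=\operatorname{Tr}\bar B\le1$. Hence

$$\sum_js_jg(s_j)\le2\sum_j\int_{s_j/2}^{s_j}g(s)\,ds\le2.$$

This is the step that prevents a loss proportional to the number of layers. The layers $\Delta_j$ use only the randomness for $x$, so they are independent of $\bar B$. Therefore

$$\mathbb E\Gamma\le\frac2{r^2}\,\mathbb E\sum_js_jg(s_j)\le\frac4{r^2}.$$

Apply the third part of Lemma 2 conditionally on $\bar B$, and use the concavity of $\omega$. We obtain

$$\mathbb E\|E_x\bar B\|\le\varepsilon+\omega(4r^{-2})\le5\varepsilon,\qquad\text{and symmetrically}\qquad\mathbb E\|\bar AE_y\|\le5\varepsilon.\tag{16}$$

**The product.** By (14),

$$\begin{aligned}\|E_xB\|&\le\|E_x\bar B\|+\|E_x(B-\bar B)\|\le\|E_x\bar B\|+\omega(\alpha\beta),\\ \|\hat AE_y\|&\le\|\bar AE_y\|+\|(\hat A-\bar A)E_y\|\le\|\bar AE_y\|+\omega(\alpha\beta).\end{aligned}$$

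With (15) and (16), this gives $\mathbb E(\|E_xB\|+\|\hat AE_y\|)\le18\varepsilon$. The main bound follows from (2).

The eigenvalues of $AB$ are those of $B^{1/2}AB^{1/2}$. By Weyl's inequality, replacing $A$ by $\hat A$ moves each of them by at most $\|B^{1/2}E_xB^{1/2}\|$. This is the spectral radius of $E_xB$, so it is at most $\|E_xB\|$. In the same way, replacing $B$ by $\hat B$ in $\hat A^{1/2}B\hat A^{1/2}$ moves each eigenvalue by at most $\|\hat AE_y\|$. This proves the eigenvalue bound.

**The cost.** If $m_J<n$, only $m_J=D^2$ columns of each Gram matrix are used. Otherwise $n\le D^2$, and we read both matrices in full. This gives the number of kernel evaluations.

If $m_0<n$, then $A_0=W_{m_0}\Omega_{m_0}^{-1}W_{m_0}^\top$. Inverting $\Omega_{m_0}$ and finding $\bar A$ then take $\mathcal O(nm_0^2)=\mathcal O(n\ell^2r^2)$ operations. If $m_0\ge n$, the eigendecomposition of $A$ costs $\mathcal O(n^3)$, which is within the same bound.

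To apply $A_j$ to a vector $f$ when $m=m_j<n$, first compute $b=W_m^\top f$. Then apply the factors of $\Pi_j^\top\Pi_j$ to $\tilde S^\top f$ one at a time. Every iterate has the form $\tilde S^\top f-U_mc$, and we store only $c\in\mathbb R^m$, starting from $c=0$. By (8), the inner products of the iterate with $\tilde v_1,\dots,\tilde v_m$ are the entries of $b-\Omega_mc$. The updates are as follows.

- A factor $L_t$ adds $(b-\Omega_mc)_t/(\Omega_m)_{tt}$ to $c_t$, at cost $\mathcal O(m)$.
- A factor $\Pi_0$ adds $\Omega_{m_0}^{-1}(b-\Omega_mc)_{1:m_0}$ to the first $m_0$ entries of $c$, at cost $\mathcal O(m^2)$.

At the end, $A_jf=W_mc$. There are two factors $\Pi_0$ and $\mathcal O(\ell m)$ factors $L_t$, so one product costs $\mathcal O(nm+\ell m^2)$. If $m_j\ge n$, a product with $A_j=A$ costs $\mathcal O(n^2)=\mathcal O(nm_j)$.

Since $k_jm_j\le\ell r^2$ and $\sum_{j\le J:\,m_j<n}m_j=\mathcal O(n)$, all the matrices $\Delta_jV_j$ together cost

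$$\mathcal O\Big(\ell r^2\Big[(J+1)n+\ell\sum_{j\le J:\,m_j<n}m_j\Big]\Big)=\mathcal O(nD^2\log^2D).$$

Forming the features from them takes a further $\mathcal O(n\sum_jk_j^2)=\mathcal O(nD^2)$ operations. □

## B Lower bounds

In this appendix both kernels are the triangular kernel $\max\{1-|t-t'|,0\}$ on $\mathbb R$, which is p.s.d. and shift-invariant. All data are integers, which we call labels. A Gram entry is then one if two labels agree, and zero otherwise.

The results transfer to Gaussian kernels in a dimension equal to the number of labels. Placing the labels at the vertices of a regular simplex replaces each Gram matrix $G$ by $(1-\rho)G+\rho\mathbb 1\mathbb 1^\top$, with $\rho>0$ as small as we wish. The lower bounds and $h$ are then multiplied by $(1-\rho)^2$.

We use two facts repeatedly. First, if $y_i=u_i$ for a vector $u\in\{\pm1\}^n$ with zero sum, then $K_y=uu^\top/2$. Second, for a unit vector $w$ and a subspace $\mathcal W$ with orthogonal projection $P_{\mathcal W}$,

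$$\operatorname{dist}(w,\mathcal W)\ge\operatorname{dist}(w,\mathcal W)^2=1-\|P_{\mathcal W}w\|^2.\tag{17}$$

**Theorem 3.** *Consider a randomized method that returns matrices $\hat K_x,\hat K_y$ of rank at most $D$. For the triangular kernel, there is a sample of size $n$ on which $\mathbb E\|\hat K_x\hat K_y-K_xK_y\|$ is at least:*

1. *$n^2/(32\sqrt D)$, if $16D$ divides $n$ and $\hat K_x,\hat K_y$ are the centered Gram matrices of maps $z_x,z_y:\mathbb R\to\mathbb C^D$ whose joint law does not depend on the data;*
2. *$n^2/(8(D+1))$, if $2D+2$ divides $n$ and the law of $\hat K_x$ does not depend on $y_1,\dots,y_n$;*
3. *$n^2/(D+2)^2$, if $D+2$ divides $n$.*

*Proof.* **Part 1.** Let $M=4D$ and $n=4Mq$. For each $p\in\{1,\dots,2D\}$ define a sample as follows. Each label $x\in\{1,\dots,M\}$ occurs $q$ times with $y=1$ and $q$ times with $y=-1$. In addition, the pairs $(2p-1,1)$ and $(2p,-1)$ each occur $Mq$ more times.

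Let $u$ be the vector of $y$ values, and let $T$ be the $n\times M$ indicator matrix of the $x$ labels. Then $G_x=TT^\top$ and $T^\top u=\sqrt2Mq\,d_p$, where the vectors $d_p=(e_{2p-1}-e_{2p})/\sqrt2$ are orthonormal. Moreover,

$$\hat K_x=HT\hat GT^\top H,\qquad\hat K_y=\gamma uu^\top/2,$$

where $\hat G$ is the Gram matrix of $z_x(1),\dots,z_x(M)$ and $\gamma=\|z_y(1)-z_y(-1)\|^2/2$.

Let $H_M$ be the centering matrix of order $M$. Every label occurs at least $2q$ times, so for $g\in\mathbb C^M$,

$$\|HTg\|^2=\min_{c\in\mathbb C}\|Tg-c\mathbb 1\|^2\ge2q\|H_Mg\|^2.$$

Let $\mathcal W$ be the range of $H_M\hat G$. It has dimension at most $D$ and does not depend on $p$. Since $H_Md_p=d_p$,

$$\|\hat K_x\hat K_y-K_xK_y\|=\frac{\sqrt n\,Mq}{\sqrt2}\,\|HT(\gamma\hat G-I)d_p\|\ge\sqrt{nq}\,Mq\operatorname{dist}(d_p,\mathcal W)=\frac{n^2}{16\sqrt D}\operatorname{dist}(d_p,\mathcal W).$$

By (17), the average distance over the $2D$ values of $p$ is at least $1/2$. So for some $p$ the expected distance is at least $1/2$.

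**Part 2.** Let $x$ take $M=2D+2$ labels equally often. Then $K_x=(n/M)P$, where $P$ projects onto the $(M-1)$-dimensional space of zero-sum vectors that are constant on each label class. Choose $u$ uniformly among the sign vectors in this space, and let $y_i=u_i$. By symmetry, $\mathbb Euu^\top/n=P/(M-1)$.

The range $\mathcal W$ of $\hat K_x$ is independent of $u$, and

$$\|\hat K_x\hat K_y-K_xK_y\|\ge\|(I-P_{\mathcal W})K_xK_y\|=\frac{n^2}{2M}\operatorname{dist}(u/\sqrt n,\mathcal W).$$

By (17), the expected distance is at least $1-D/(M-1)>1/2$. Some fixed $u$ therefore gives the bound.

**Part 3.** Let $x_i=y_i$ take $D+2$ labels equally often. Then $K_xK_y$ is $n^2/(D+2)^2$ times an orthogonal projection of rank $D+1$. The range of this projection contains a unit vector that $\hat K_x\hat K_y$ annihilates. □

The last result uses the difficulty of identifying hidden labels from equality queries, as in Cesa-Bianchi et al. (2015) and Fernández et al. (2019). We give the full argument for our instance.

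**Theorem 4.** *Let $M$ be a positive multiple of $4$, let $q\ge1$ be an integer, and let $n\ge\max\{2Mq,2048\}$ be even. Consider a randomized algorithm that accesses the sample only through adaptively chosen entries of $G_x$ and $G_y$. Suppose that it reads at most $nM/100$ entries in expectation on each sample of size $n$, and returns an arbitrary $n\times n$ matrix $O$. For the triangular kernel, there is a sample with $h=Mq^2/(2n^2)$ on which*

$$\mathbb E\|O-K_xK_y\|\ge\frac{nq}{64}=\frac{n^2}{64}\sqrt{\frac{2h}M}.$$

The statements in Section 4 follow by taking $M=200D^2$. The choice $q=\lfloor n/(2M)\rfloor$ gives an error of at least $n^2/(256M)$.

*Proof.* Let $\sigma(c)=(-1)^c$. For each label $c\in\{1,\dots,M\}$, include $q$ copies of the point $(c,\sigma(c))$. Split the remaining points into $N=(n-Mq)/2\ge n/4$ pairs. Pair $t$ consists of $(c_t,1)$ and $(c_t,-1)$, where the labels $c_t$ are independent and uniform.

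The vector $u$ of $y$ values is fixed and has zero sum. The two members of each pair cancel in $G_xu$, so $(G_xu)_i=q\sigma(x_i)$. Thus $h=u^\top G_xu/(2n^2)=Mq^2/(2n^2)$ for all choices of the labels. Also,

$$K_xK_yu=\frac n2(G_xu-\mu\mathbb 1),\qquad\mu=\frac{2q}n\sum_t\sigma(c_t),\qquad\mathbb E|\mu|\le q\sqrt{2/n}\le\frac q{32}.$$

Guess $\sigma(c_t)$ from the sign of the real part of $Ou$ at the first member of pair $t$, breaking ties arbitrarily. Let $\delta$ be the fraction of wrong guesses. Each wrong guess gives a coordinate of $Ou-\frac n2G_xu$ of modulus at least $nq/2$. Hence

$$\|O-K_xK_y\|\ge\frac n2\Big(q\sqrt{\delta N/n}-|\mu|\Big)\ge\frac n2\Big(\frac{q\delta}2-|\mu|\Big).$$

It remains to show that $\mathbb E\delta\ge1/8$.

Fix $t$, and condition on the other labels and on the random choices of the algorithm. Call a query to $G_x$ a *$t$-query* if it compares a member of pair $t$ with a point outside that pair. Each such query tests whether $c_t$ equals one particular label.

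Consider the run in which every $t$-query is answered by zero. Stop it if it completes $M/4$ such queries, and in that case call it *long*. This run does not depend on $c_t$, and it tests at most $M/4$ labels. If $c_t$ is not among them, the true run agrees with it up to the point where it stops.

- If the run is long, the true run makes at least $M/4$ $t$-queries with conditional probability at least $3/4$.
- Otherwise the run ends with a guess. At least $M/2-M/4$ untested labels have the opposite sign, so the true guess is wrong with conditional probability at least $1/4$.

Let $\bar\pi$ be the probability of a long run, averaged over $t$. A query is a $t$-query for at most two values of $t$, so

$$N\bar\pi\,\frac{3M}{16}\le\frac{2nM}{100}.$$

Since $N\ge n/4$, this gives $\bar\pi<1/2$. Therefore $\mathbb E\delta\ge(1-\bar\pi)/4\ge1/8$. The claimed bound holds on average over the labels, and hence for some fixed sample. □
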